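# One Round of Chvátal Cuts Is Hard to Distinguish from $n^{1-\varepsilon}$ Rounds of Split Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix $\varepsilon>0$. For a simplicial cone in $R^n$ with half-integral apex, we show that it is NP-hard to distinguish a point removed by one Chvátal cut from a point that survives $n^{1-\varepsilon}$ rounds of split cuts. For Chvátal and split cuts on such cones, the membership and validity problems remain NP-hard with a gap of $n^{1-\varepsilon}$, and the dominance problem with a gap of $n^{1/2-\varepsilon}$, where gaps are measured from the apex. Unless NP = coNP, the exponents for membership and dominance are best possible for such cones. For polytopes in $[0,1]^n$ without integer points, it is NP-hard to distinguish an empty Chvátal closure from split rank greater than $n^{1-\varepsilon}$, although the split rank never exceeds $n$. The reductions start from Song's hardness theorem for the nearest codeword problem.

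**Key words:** Chvátal cut, split cut, lattice closure, split rank, nearest codeword problem, hardness of approximation.

## 1. Introduction

Let $P=\{x\in R^n \mid Ax\ge b\}$ with $A$ and $b$ integral. If $\pi\in Z^n$ and $\pi x\ge\alpha$ holds on $P$, then $\pi x\ge\lceil\alpha\rceil$ is a *Chvátal cut*. It is a *$\{0,\frac12\}$-cut* [3] when $\pi x\ge\alpha$ is half the sum of some rows of $Ax\ge b$. A *split cut* is an inequality that holds at all $x\in P$ with $\pi x\le\pi_0$ or $\pi x\ge\pi_0+1$, for some integral $(\pi,\pi_0)$. Adding all cuts of a family to $P$ gives its *closure* for that family.

For a convex set $K$, the *$t$-dimensional lattice closure* [10] is
$$S_t(K)=\bigcap_{\Pi\in Z^{t\times n}}\mathrm{Conv}\{x\in K\mid \Pi x\in Z^t\},$$
and $S_t^k$ denotes $k$ rounds of this operation. The split closure of $P$ is $S_1(P)$. It is contained in the Chvátal closure, which is contained in the $\{0,\frac12\}$-closure. Every cut derived from $t$ split disjunctions at once is valid for $S_t(P)$.

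Cornuéjols and Li [7] study three problems. The *membership problem* asks whether a given point lies in the closure. The *validity problem* asks whether a given inequality holds on the closure. The *dominance problem* asks whether a single cut *dominates* a given inequality, that is, implies it on $P$. By reduction from the closest vector problem, they prove all three NP-hard for Chvátal and split cuts on simplicial cones with half-integral apex.

Hardness of membership is due to Caprara and Fischetti [3] for $\{0,\frac12\}$-cuts, to Eisenbrand [13] for Chvátal cuts, and to Caprara and Letchford [4] for split cuts. In the 0,1 cube, Letchford, Pokutta and Schulz [17] proved it for $\{0,\frac12\}$-cuts. Cornuéjols, Lee and Li [6] showed that testing emptiness of the Chvátal closure is NP-hard for simplices and for polytopes in the cube, even without integer points. Lee [16] showed that testing emptiness of the split closure is NP-hard in the cube. Recent hardness results cover packing polytopes [14], integer programs of Chvátal rank one [11], and integer quadratic programs [21], the last by way of the nearest codeword problem. We know of no earlier polynomial gap for the three problems, either in the position of the point or inequality or in the number of rounds.

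We obtain both kinds of gap. For each fixed $\varepsilon>0$, Theorem 6 shows that it is NP-hard to distinguish two cases for a point $x^*$ in a simplicial cone $C$ with half-integral apex $\beta$:

- $x^*$ violates a $\{0,\frac12\}$-cut;
- $\beta+\theta(x^*-\beta)\in S_t^k(C)$ whenever $0<\theta\le1$ and $kt\le\theta n^{1-\varepsilon}$.

Corollary 7 treats validity, and Theorem 3 treats dominance. Proposition 8 limits the possible gaps. Theorem 10 shows that, in the cube, it is NP-hard to distinguish an empty $\{0,\frac12\}$-closure from $S_t^k(P)\neq\emptyset$ for all $kt\le n^{1-\varepsilon}$. This strengthens the emptiness results of [6, 16].

The source of hardness is a theorem of Song [20]. For one round of split cuts, the membership gap follows readily from that theorem and the connections in [3, 7, 13], and dominance needs only a short further argument. The main work lies in handling many rounds, in making the closure empty, and in passing to the cube with almost no increase in dimension.

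## 2. From the nearest codeword problem to the dominance, membership and validity problems

Throughout, $\varphi$ is a 3SAT formula and reductions are deterministic. Implicit constants may depend on the fixed exponents. Random variables take finitely many values, so a mean is a convex combination. The *weight* of a vector is its number of nonzero entries.

**Lemma 1** (Song [20]; see [15, Theorem 1.1]). Fix $0<\eta<1$. From $\varphi$ one can compute in polynomial time a system $Hc=h$ over $F_2$ in $m$ unknowns, and a number $\tau$, with the following property. If $\varphi$ is satisfiable, some solution has weight at most $\tau$. Otherwise every solution has weight at least $m^{1-\eta}\tau$.

We may assume that the system is solvable, $h\ne0$, $1\le\tau\le m^\eta$, and $m$ exceeds any prescribed constant. In every other case $\varphi$ is decided in polynomial time, and we substitute a fixed instance with $H=I$. Accordingly, all dimensions below are taken to be sufficiently large.

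We first turn one light solution into many disjoint ones. The proof uses the standard local decoding of Reed–Muller codes along lines. Like Song's proof, it bounds a weight by the rank of a moment matrix.

**Lemma 2.** Fix $0<\eta<1$. From $\varphi$ one can compute in polynomial time a linear code $\mathcal K\subseteq F_2^n$ with $n$ a power of 2, a linear map $\chi:\mathcal K\to F_2$, and an integer $B$ with $n^{1-\eta}\le B\le n$. Calling a word $v\in\mathcal K$ *odd* when $\chi(v)=1$, we have:

(i) every set of fewer than $B$ coordinates is disjoint from the support of some odd word;

(ii) if $\varphi$ is satisfiable, there are $B$ odd words with pairwise disjoint supports;

(iii) if $\varphi$ is unsatisfiable, every odd word has weight at least $B$.

**Proof.** Let $d=\lceil3/\eta\rceil$ and apply Lemma 1 with exponent $1/d$. Let $g=\lceil m^{1/d}\rceil$, and let $q$ be the power of 2 with $2dg\le q<4dg$. Put $n=q^d$ and $B=q^{d-3}$, and index coordinates by $F_q^d$.

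Choose distinct points $p_1,\dots,p_m$ in a $g\times\dots\times g$ grid in $F_q^d$. Interpolation gives polynomials $f_i$ of total degree at most $d(g-1)\le(q-2)/2$ with $f_i(p_i)=1$ and $f_i(p_j)=0$ for $j\ne i$.

Let $\mathcal K$ consist of the binary vectors $v$ for which there are $c\in F_2^m$ and $\chi\in F_2$ with $Hc=\chi h$ and
$$\sum_{p\in F_q^d}v_pf(p)=\sum_{i=1}^mc_if(p_i)\quad\text{for all } f \text{ of total degree at most } q-2. \tag{1}$$
Taking $f=f_i$ shows that $v$ determines $c$ linearly, and hence determines $\chi$. It suffices to impose (1) on at most $n$ monomials, so $\mathcal K$ and $\chi$ are computable by linear algebra.

By (1), the sum of the matrices $(f_i(p)f_j(p))_{i,j}$ over the support of $v$ is the diagonal matrix with diagonal $c$. Each summand has rank at most one, so the weight of $v$ is at least that of $c$. Since $m^{1-1/d}=\Theta(q^{d-1})$ exceeds $B$, this proves (iii).

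A polynomial of degree at most $q-2$ sums to zero on every line. In characteristic two, its value at $p_i$ therefore equals its sum over the other $q-1$ points of any line through $p_i$. There are at least $q^{d-1}$ such punctured lines, and they are pairwise disjoint.

Let $Hc=h$, and let $J$ be a set of fewer than $q^{d-1}$ coordinates. For each $i$ with $c_i=1$, choose a punctured line at $p_i$ that avoids $J$. The sum of their incidence vectors modulo 2 is an odd word avoiding $J$. This proves (i).

If $\varphi$ is satisfiable, take $c$ of weight at most $m^{1/d}\le q$. The resulting word has weight less than $q^2$. As $Bq^2=q^{d-1}$, we can choose $B$ such words in succession, each avoiding the previous ones. This proves (ii). □

We now describe the cone. After permuting coordinates, the dual code $\mathcal K^\perp$ has a basis consisting of the columns of $\binom{I}{G}$, where $G$ is a 0,1 matrix. Choose $b\in\{0,1\}^n$ with $vb\equiv\chi(v)\pmod 2$ for all $v\in\mathcal K$, and put
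$$A=\begin{pmatrix}I&0\\G&2I\end{pmatrix},\qquad C=\{x\in R^n\mid Ax\ge b\},\qquad \beta=A^{-1}b.$$
The entries of $A^{-1}$ belong to $\{0,\pm\frac12,1\}$, so the apex $\beta$ is half-integral. We specify points by their slack vectors $s=Ax-b$.

An integral vector $v$ satisfies $vA\equiv0\pmod2$ exactly when $v\bmod2\in\mathcal K$. Hence $\pi\mapsto v=2\pi A^{-1}$ is a bijection from $Z^n$ onto the set of these vectors, and
$$\pi x=\tfrac12(vs+vb). \tag{2}$$
In particular, an odd word $v$, read as a 0,1 vector, gives the $\{0,\frac12\}$-cut
$$vs\ge1. \tag{3}$$

**Theorem 3.** Fix $0<\varepsilon<\frac12$. From $\varphi$ one can compute in polynomial time a rational simplicial cone $\{\beta+\sum_{i=1}^n\lambda_ir_i\mid\lambda\ge0\}$ in $R^n$, with $\beta$ half-integral, such that:

(a) if $\varphi$ is satisfiable, a Chvátal cut dominates $\sum_i\lambda_i\ge1$;

(b) otherwise, no split cut dominates $\sum_i\lambda_i\ge n^{-1/2+\varepsilon}$.

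**Proof.** Use the construction above with $\eta=\varepsilon/3$. Let $F$ be the Sylvester–Hadamard matrix of order $n$, and obtain $F_+$ by replacing each $-1$ in $F$ by $0$. The first column of $F$ consists of ones, so $(vF)_i=2(vF_+)_i-(vF_+)_1$. Since $\|vF\|_2=\sqrt n\|v\|_2$,
$$\|v\|_2\le\|vF\|_\infty\le3\|vF_+\|_\infty .$$
In particular, $F_+$ is nonsingular. Take the cone given by $s=(B/n)F_+\lambda$, $\lambda\ge0$. It is contained in $C$, so the inequalities (3) are Chvátal cuts for it.

If $\varphi$ is satisfiable, Lemma 2(ii) gives an odd word $v$ of weight at most $n/B$. Then $vs\le\sum_i\lambda_i$ on the cone, which proves (a).

Suppose $\varphi$ is unsatisfiable. Let $\pi\in Z^n$, with $v$ as in (2). If $vb$ is even, then $\pi\beta\in Z$, and $\beta$ satisfies all split cuts derived from $\pi$. If $vb$ is odd, Lemma 2(iii) gives an index $i$ with $|(vF_+)_i|\ge\sqrt B/3$. The point of the $i$th ray with $|vs|=1$ has $\pi x\in Z$, so it satisfies all these cuts. At this point $\sum_j\lambda_j\le3n/B^{3/2}<n^{-1/2+\varepsilon}$. □

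To treat many rounds we use two known results.

**Lemma 4.** (a) (Edmonds [12]) A finite family $\mathcal F$ of vectors contains $w$ disjoint bases of its span if $|\mathcal F\setminus Y|\ge w(\mathrm{rank}\,\mathcal F-\mathrm{rank}\,Y)$ for every subfamily $Y$.

(b) (Reis and Rothvoss [19]) There is an absolute constant $c_0$ with the following property. If $\Lambda$ is a full-rank lattice and $Q$ a convex body in $R^r$, then $\Lambda+\mu Q=R^r$ for
$$\mu=c_0\log^3(2r)\,\max\,(\det\Lambda'/\mathrm{vol}\,Q')^{1/d}.$$
Here $\Lambda',Q'$ range over the orthogonal projections of $\Lambda,Q$ onto subspaces, of any dimension $d\ge1$, for which $\Lambda'$ is a lattice.

The next lemma says that, after a few variables are set aside, small changes in a few others can achieve whatever integrality the remaining variables could achieve together.

**Lemma 5.** Let $G_i$ ($i\in I$) be finitely many finite families of vectors in $Z^t$. Let $0<\delta\le1$ and $w=\lceil2c_0\log^3(2t)/\delta\rceil$. There are disjoint sets $D,E\subseteq I$ with $|D|+|E|\le wt$ such that the following holds, where $W$ is the span of all $G_i$ with $i\notin D$.

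For every $p\in Z^t+W$ there are random numbers $a_g\in[-\delta,\delta]$ of mean zero, indexed by $g\in G_i$, $i\in E$, such that $p+\sum a_gg\in Z^t$ in every outcome.

**Proof.** Let $r(D)$ be the dimension of the span of the $G_i$ with $i\notin D$. Choose $D$ minimizing $|D|+w\,r(D)$. Comparison with the empty set gives $|D|+w\,r(D)\le wt$.

Let $\mathcal F$ be the disjoint union of the $G_i$ with $i\notin D$. For $Y\subseteq\mathcal F$, obtain $D'$ by adding to $D$ all $i$ with $G_i\not\subseteq Y$. By minimality,
$$|\mathcal F\setminus Y|\ge|D'|-|D|\ge w(r(D)-r(D'))\ge w(\mathrm{rank}\,\mathcal F-\mathrm{rank}\,Y).$$
So $\mathcal F$ contains $w$ disjoint bases of $W$. Let $E$ index the families that they meet. Then $|E|\le w\,r(D)$. If $W=\{0\}$ we are done.

Otherwise let $\Lambda=Z^t\cap W$, and let $Q$ be the set of combinations of the vectors in these bases with coefficients in $[-\delta/4,\delta/4]$. Thus $Q$ is a Minkowski sum of $w$ parallelepipeds. Consider a projection as in Lemma 4(b). The image of each basis contains $d$ independent vectors of $\Lambda'$, so the image of each parallelepiped has volume at least $(\delta/2)^d\det\Lambda'$. The Brunn–Minkowski inequality gives $(\mathrm{vol}\,Q'/\det\Lambda')^{1/d}\ge w\delta/2$. Therefore $\Lambda+Q=W$.

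The set $\Lambda_p=(Z^t-p)\cap W$ is a translate of $\Lambda$, so it meets every translate of $Q$ in $W$. Given a linear form on $W$, let $z$ minimize it over $Q$. Since $Q=-Q$, the form is nonpositive on $z+Q\subseteq2Q$, and hence at some point of $\Lambda_p\cap2Q$. By separation, $0\in\mathrm{Conv}(\Lambda_p\cap2Q)$.

We thus have random coefficients $a_g\in[-\delta/2,\delta/2]$ such that $\sum a_gg$ lies in $\Lambda_p$ and has mean zero. Subtracting from each $a_g$ its mean leaves this sum unchanged and gives the required numbers. □

We bound the number of rounds in the manner of Chvátal, Cook and Hartmann [5]. Suppose that subsets $X_0,\dots,X_k$ of a convex set $K$ satisfy the following condition.

> (∗) For every $j<k$, every $x\in X_j$ and every integral matrix $\Pi$ with $t$ rows, $x$ is the mean of a random point $x'\in\mathrm{Conv}(X_{j+1})$ with $\Pi x'\in Z^t$.

Then downward induction on $j$ gives $X_j\subseteq S_t^{k-j}(K)$.

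**Theorem 6.** Fix $0<\varepsilon<1$. From $\varphi$ one can compute in polynomial time an integer $B$ and a simplicial cone $C=\{x\in R^n\mid Ax\ge b\}$, with data in $\{0,1,2\}$ and half-integral apex $\beta$, having the following properties. Let $\sigma(x)$ be the sum of the slacks at $x$, and let $x^*$ be the point whose slacks all equal $B/(2n)$. The simplex $T=\{x\in C\mid\sigma(x)\le B-1\}$ contains no integer point, and:

(a) if $\varphi$ is satisfiable, then $x^*$ violates a $\{0,\frac12\}$-cut of $C$, the inequality $\sigma(x)\ge B$ is valid for the $\{0,\frac12\}$-closure of $C$, and the $\{0,\frac12\}$-closure of $T$ is empty;

(b) otherwise, $\beta+\theta(x^*-\beta)\in S_t^k(T)\subseteq S_t^k(C)$ for all $0<\theta\le1$ and all positive integers $k,t$ with $kt\le\theta n^{1-\varepsilon}$.

**Proof.** Use the cone constructed after Lemma 2, with $\eta=\varepsilon/3$. An integer point of $T$ would have fewer than $B$ nonzero slacks, so by Lemma 2(i) it would violate a cut (3). Hence there is none.

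For (a), add the cuts (3) for the $B$ disjoint words of Lemma 2(ii). Together with $s\ge0$, they imply $\sigma(x)\ge B$. Since $\sigma(x^*)=B/2$, one of them cuts off $x^*$.

For (b), put $\delta=\theta B/(2n)$, and let $w$ be the number in Lemma 5 for the parameter $\delta/2$. Then $kwt=O(n^{1-\varepsilon+\eta}\log^3n)$ uniformly in $\theta,k,t$. Hence $kwt\le B/8$.

Let $X_j$ be the set of points whose slacks belong to $\{0,2\}$ on some set $J$ of at most $jwt$ coordinates and equal $\delta$ elsewhere. For $j\le k$ these points have $\sigma\le B/2+B/4\le B-1$, so $X_j\subseteq T$. Also $X_0=\{\beta+\theta(x^*-\beta)\}$. It remains to verify (∗).

Take $x\in X_j$ with its set $J$, and take $\Pi\in Z^{t\times n}$. The matrix $\Gamma=2\Pi A^{-1}$ is integral, and $\Pi x=\frac12\Gamma(s+b)$. For $i\notin J$ let $G_i$ consist of the $i$th column of $\Gamma$. Lemma 5 gives $D$, $E$ and $W$.

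First replace each slack in $D$ by a random element of $\{0,2\}$ with mean $\delta$. Let $\bar x$ be an outcome, with slack vector $\bar s$. If $u\in Z^t$ is orthogonal to $W$, then $v=u\Gamma$ is supported on $J\cup D$. So $v\bar s$ is even. Moreover, $v\bmod2$ is a word of $\mathcal K$ of weight less than $B$, so $vb$ is even by Lemma 2(iii). Thus $u\Pi\bar x\in Z$ for every such $u$. Since $W$ is a rational subspace, this means that $\Pi\bar x\in Z^t+W$.

Now take the numbers $a_i\in[-\delta/2,\delta/2]$ of Lemma 5 for $p=\Pi\bar x$, and add $2a_i$ to the $i$th slack for each $i\in E$. The resulting point $x'$ has mean $x$ and satisfies $\Pi x'\in Z^t$. Its slacks lie in $[0,2]$ on $J\cup D\cup E$ and equal $\delta$ elsewhere. Hence $x'\in\mathrm{Conv}(X_{j+1})$. □

**Corollary 7.** Fix $0<\varepsilon<1$. On simplicial cones, the membership and validity problems are NP-hard for every closure that lies between $S_t^k$ and the $\{0,\frac12\}$-closure, where $kt\le n^{1-\varepsilon}$. It is also NP-hard to approximate within a factor $n^{1-\varepsilon}$ the amount by which the Chvátal closure, or the split closure, raises the minimum of a linear function.

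**Proof.** For the first statement use $x^*$, the inequality $\sigma(x)\ge B$, and $\theta=1$. For the second, the minimum of $\sigma$ over $C$ is $0$. Over either closure it is at least $B$ in case (a). It is at most $B/(2n^{1-\varepsilon})$ in case (b), by taking $k=t=1$ and $\theta=n^{-1+\varepsilon}$. □

The next result shows that, for cones with half-integral apex, an exponent above $1$ in Theorem 6 or above $\frac12$ in Theorem 3 would imply NP = coNP.

**Proposition 8.** There is a constant $c$ such that the following promise problems are in coNP for rational simplicial cones $C=\{\beta+\sum_i\lambda_ir_i\mid\lambda\ge0\}$ in $R^n$, $n\geq 2$, with $\beta$ half-integral.

(a) Given an interior point $x^*$, answer yes if $x^*\notin S_1(C)$, and no if $\beta+(x^*-\beta)/(cn)\in S_1(C)$.

(b) Answer yes if a split cut dominates $\sum_i\lambda_i\ge1$, and no if none dominates $\sum_i\lambda_i\ge1/(c\sqrt{n\log n})$.

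**Proof.** The case of integral $\beta$ is trivial. As computed in [7], only vectors $\pi$ with $\pi\beta\notin Z$ yield nontrivial cuts, and the strongest cut from such a vector is $2\sum_i|\pi r_i|\lambda_i\ge1$. These $\pi$ form a coset of a sublattice of index two. So the vectors $(\pi r_1,\dots,\pi r_n)$ form a translated lattice $\mathcal L$, computable in polynomial time.

In (a), scale the rays so that $x^*=\beta+\sum_ir_i$. Then $\beta+\theta(x^*-\beta)\in S_1(C)$ exactly when the $l_1$-distance from $0$ to $\mathcal L$ is at least $1/(2\theta)$. In (b), $\sum_i\lambda_i\ge\theta$ is dominated exactly when the $l_\infty$-distance is at most $1/(2\theta)$.

The closest vector problem is in coNP for a gap $O(\sqrt n)$ in the $l_2$-norm [1], and hence for a gap $O(n)$ in the $l_1$-norm. It is in coNP for a gap $O(\sqrt{n\log n})$ in the $l_\infty$-norm [18]. □

## 3. From simplices to polytopes in the 0,1 cube

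Writing integer variables in terms of binary ones can strengthen split cuts [9], so Theorem 6 does not transfer directly to the cube. We first introduce redundant integer variables, so that fixing a few of them does not restrict the original ones. The separate treatment of small and large primes in the next proof is an idea from black-box secret sharing [8].

**Lemma 9.** Fix $0<\eta<1$. In time polynomial in $n$ one can compute an integral $n\times M$ matrix $U$, with $M=O(n^{1+\eta})$, and a number $\rho=n^{O(1)}$, with the following property. For every set $J$ of fewer than $n^{1-\eta}$ column indices there is an integral matrix $V_J$ with $UV_J=I$ whose rows in $J$ are zero. All entries of $U$ and $V_J$ have absolute value at most $\rho$.

**Proof.** Let $a$ be a large constant integer, $\mu=2^{a-1}$ and $\ell=a\mu$. For each prime $p\le2\ell$, take a Reed–Solomon code of length $2\mu$ and dimension $\mu$ over $F_{p^a}$. Written over $F_p$, it has an $\ell\times2\ell$ generator matrix and minimum distance greater than $\mu$. By the Chinese remainder theorem, one integral matrix reduces to all these generator matrices. Append the Vandermonde matrix $(j^i)$, $0\le i<\ell$, $1\le j\le2\ell$, and call the result $U_0$.

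Modulo any prime, every nontrivial combination of the rows of $U_0$ has more than $\mu$ nonzero entries. After fewer than $\mu$ columns are deleted, the remaining ones therefore have rank $\ell$ modulo every prime, and so generate $Z^\ell$. This gives an integral right inverse vanishing on the deleted indices. Let $\rho_0$ bound the entries of $U_0$ and of these finitely many right inverses.

We claim that $U_0^{\otimes r}$ has an integral right inverse, with entries bounded by $\rho_0^r$, that vanishes on any prescribed set $J$ of fewer than $\mu^r$ indices. This is clear for $r=0$. For $r>0$, group the indices by their first component. Fewer than $\mu$ groups contain $\mu^{r-1}$ or more elements of $J$. Choose a right inverse $V'$ of $U_0$ vanishing on those groups. For every other group $j$, induction gives a right inverse $V^{(j)}$ of $U_0^{\otimes(r-1)}$ vanishing on the elements of $J$ in that group. Stack the blocks $(\text{row } j \text{ of } V')\otimes V^{(j)}$, with zero blocks for the excluded groups. The product of $U_0^{\otimes r}$ with this matrix is $(U_0V')\otimes I=I$, which proves the claim.

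Take $r=\lceil\log_\ell n\rceil$. Keep the first $n$ rows of $U_0^{\otimes r}$ and the first $n$ columns of each right inverse. The stated bounds hold for large $a$, because $\log(4\ell)/\log\ell$ and $\log\mu/\log\ell$ tend to 1. □

**Theorem 10.** Fix $0<\varepsilon<1$. From $\varphi$ one can compute in polynomial time a polytope $P\subseteq[0,1]^N$ without integer points, described by inequalities with polynomially bounded integer coefficients, such that:

(a) if $\varphi$ is satisfiable, the $\{0,\frac12\}$-closure of $P$ is empty;

(b) otherwise, $S_t^k(P)\ne\emptyset$ for all positive integers $k,t$ with $kt\le N^{1-\varepsilon}$.

**Proof.** *Construction.* Take $T\subseteq R^n$ from Theorem 6 with exponent $\varepsilon/2$. From $x=A^{-1}(s+b)$ and $B\le n$ we get $T\subseteq[-2n,2n]^n$. Take $U$, $M$, $\rho$ from Lemma 9 with $\eta=\varepsilon/4$, and put
$$\Delta=1+4n^2\rho+nM\rho^2 .$$
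Let $L$ be the least integer with $\Omega:=8(2^L-1)\ge8(2n+1)\Delta$. Let $\omega\in Z^{8L}$ have eight entries equal to $2^l$ for each *level* $l=0,\dots,L-1$. The entries of $\omega$ sum to $\Omega$.

Put $N=8LM=O(n^{1+\eta}\log n)$, and divide $z\in R^N$ into *blocks* $z_1,\dots,z_M\in R^{8L}$. The *value* of block $i$ is $u_i(z)=\omega z_i-\Omega/2$. Define
$$y(z)=Uu(z),\qquad P=\{z\in[0,1]^N\mid y(z)\in T\}.$$
The map $y$ is affine with integer coefficients. So $P$ has no integer point, and the cuts (3) become $\{0,\frac12\}$-cuts of $P$. This proves (a).

Call a block *flat* if its entries are equal. They then equal $\frac12+u_i/\Omega$, which lies in $[\frac38,\frac58]$ when $|u_i|\le(2n+1)\Delta$.

*Rounding a block.* Every block in $[\frac14,\frac34]^{8L}$ is the mean of a random 0,1 block whose value differs from its own by at most 1. To see this, treat the levels from the highest down. The part of a cube where the coordinate sum lies between two consecutive integers is an integral polytope. So the eight entries at the current level can be rounded randomly to 0,1, keeping their means and changing their sum by some $\gamma\in[-1,1]$. Unless this is level 0, subtract $\gamma/4$ from each entry of the next level. This restores the value, keeps those entries in $[0,1]$, and preserves their means.

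*Freezing a set of blocks.* Let $J$ and $D$ be disjoint, with $|J\cup D|<n^{1-\eta}$. Suppose the blocks of $z$ are 0,1 on $J$, have entries in $[\frac14,\frac34]$ on $D$, and are flat elsewhere. Let $y'$ be a random point of $T$ with mean $y(z)$.

Round the blocks in $D$ as above, and let $\xi_i$ be their new values. For $i\notin D$, let $\xi_i$ be $\lfloor u_i(z)\rfloor$ or $\lceil u_i(z)\rceil$, with mean $u_i(z)$. With $V=V_{J\cup D}$, put
$$u'=\xi+V(y'-U\xi). \tag{4}$$
Replace each block $i\notin J\cup D$ by the flat block of value $u'_i$, and call the resulting point $z'$.

Since $V$ vanishes on $J\cup D$, we have $u(z')=u'$, and so $y(z')=y'$. The mean of $u'$ is $u(z)$, so the mean of $z'$ is $z$. Finally,
$$u'-u(z)=(I-VU)(\xi-u(z))+V(y'-y(z)),$$
so no value changes by more than $\Delta$. We call this operation *freezing $D$ with target $y'$*.

*Proof of (b).* Let $kt\le N^{1-\varepsilon}$. Then $kt\le n^{1-\varepsilon/2}$, so $S_t^k(T)\ne\emptyset$. Let $w=O(\log^4n)$ be the number in Lemma 5 for $\delta=1/(64L)$. Then $kwt<n^{1-\eta}$.

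For $0\le j\le k$, let $X_j$ consist of the points $z$ such that:

- $y(z)\in S_t^{k-j}(T)$;
- the blocks in some set $J$, with $|J|\le jwt$, are 0,1;
- all other blocks are flat, with $|u_i(z)|\le(2j+1)\Delta$.

Since $k\le n$, we have $X_j\subseteq P$. For $y\in S_t^k(T)$, the point with flat blocks and values $V_\emptyset y$ belongs to $X_0$. So it suffices to verify (∗).

Take $z\in X_j$ with its set $J$, and an integral matrix $\Pi=(\Pi_1,\dots,\Pi_M)$ with $t$ rows, divided according to the blocks. The kernel of $\omega$ has a basis of $8L-1$ vectors with entries $0,\pm1$. Indeed, one can use differences of unit vectors within a level, together with a unit vector at each positive level minus two distinct unit vectors at the level below. For $i\notin J$, let $G_i$ be the image of this basis under $\Pi_i$. Lemma 5 gives $D$, $E$ and $W$.

Let $e\in R^{8L}$ be a unit vector at level 0, and let $\Gamma$ be the integral matrix with columns $\Pi_ie$. Put $V=V_{J\cup D}$. Since $y(z)\in S_t^{k-j}(T)$, it is the mean of a random point $y'\in S_t^{k-j-1}(T)$ with $\Gamma Vy'\in Z^t$. Freeze $D$ with target $y'$, obtaining $z'$. By (4), $\Gamma u'\in Z^t$.

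For $i\in J\cup D$, the vector $\Pi_i(z'_i-u'_ie)$ is integral. For any other $i$, the vector $z'_i-(u'_i+\Omega/2)e$ lies in the kernel of $\omega$, so $\Pi_i(z'_i-u'_ie)\in Z^t+W$. Summing over $i$ gives $\Pi z'\in Z^t+W$.

Take the coefficients of Lemma 5 for $p=\Pi z'$, and add the corresponding multiples of the kernel vectors to the blocks in $E$. We obtain a random point $z''$ with mean $z$ and $\Pi z''\in Z^t$. This step changes no value, and it changes each entry by less than $8L\delta=\frac18$. The blocks in $E$ were flat with values at most $(2j+2)\Delta$ in absolute value, so their entries now lie in $[\frac14,\frac34]$.

For each outcome $z''$, freeze $E$ with the constant target $y(z'')$, letting $J\cup D$ play the role of $J$. This writes $z''$ as a convex combination of points of $X_{j+1}$. Hence (∗) holds. □

The exponent in Theorem 10 is best possible. Every polytope $P\subseteq[0,1]^N$ without integer points has $S_t^k(P)=\emptyset$ once $kt\ge N$, by Balas's sequential convexification [2] applied to $t$ variables at a time.
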